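# How Chaotic Can Language Change Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Niyogi–Berwick model, each child chooses one of $k$ grammars after hearing $N$ independent examples from the adult population. For $k=N=2$, the fact that the update rule is built from probabilities rules out chaos. We determine how much this fact restrains chaos in general. For all $k,N\ge2$ with $k+N$ larger than an absolute constant, the greatest topological entropy of the population dynamics, over all languages and learning algorithms, is within constant factors of

$$k\,\log\frac{\log(1+k)}{\log(1+k/N)}.$$

With two examples the update rules are exactly the quadratic stochastic operators of population genetics. Their maximum entropy is of order $k/\log k$ as $k\to\infty$, whereas general quadratic maps reach order $k$. With $k$ fixed and $N\to\infty$ the maximum is $\frac{k-1}{2}\log N+O_k(1)$, asymptotically half of what the degree allows. The lower bounds use specially constructed learners that never make an error in a homogeneous community.

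## 1 Introduction: Probability & the Limits of Chaos in Language Change

A theory of how children learn determines a theory of how languages change. Niyogi and Berwick (1997) made this precise by deriving a map on population states from a class of grammars, a learning algorithm, and a maturation time $N$. In their simplest case there are two grammars, two examples, and a triggering learner, and the map is quadratic. Quadratic maps can be chaotic, but their Theorem 2 says that this one never is, because its coefficients come from probabilities. They ask whether the same is true of other grammatical systems, and they note that longer maturation raises the degree of the map.

Chaos has since been found in several models of this kind. Mitchener and Nowak (2004) found it in a related language model with selection. Denton, Ram, Liberman and Feldman (2020) found it among strongly anticonformist learners who sample several role models. Ganikhodjaev, Saburov and Nawi (2013) studied it in quadratic models of heredity with mutation. So probabilities alone do not forbid chaos. These examples leave open how much chaos probabilities permit.

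We measure chaos by topological entropy, the exponential growth rate of the number of distinguishable histories. For a polynomial map of degree $N$ in dimension $k-1$, the bound supplied by the degree is $(k-1)\log N$ (Gromov, 2003; Dinh and Sibony, 2005). Products of Chebyshev polynomials attain it, and Lukic (2013) constructs related folding maps of the simplex. For maps that come from learning, we establish the following results.

1. We determine the maximum entropy up to absolute constant factors, simultaneously for all $k,N\ge2$ apart from finitely many pairs. The upper bound holds for every learner, including triggering, maximum likelihood, Bayesian and neural network learners.

2. For $N=2$ and large $k$, the maximum is $\Theta(k/\log k)$. With $n$ binary parameters this is $\Theta(2^n/n)$. This case covers the two-parent transmission rules of Cavalli-Sforza and Feldman (1981) under random mating, that is, all quadratic stochastic operators (see Lyubich, 1992; Ganikhodzhaev and Rozikov, 2009). We know of no earlier upper or lower bound of this order for that class.

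3. For fixed $k$ and large $N$, the maximum is $\frac{k-1}{2}\log N+O_k(1)$.

4. All our lower bounds hold for learners that acquire the target with probability one when all adults share a grammar. Perfect individual learnability therefore does not improve any of these estimates.

The lower bounds are statements about the general model. They use languages and learners designed for the purpose, and we do not claim that the triggering learner attains them.

## 2 The Model and Its Entropy

### 2.1 Grammars, Sentences, Learners

A *system* consists of the following objects.

1. Grammars $1,\dots,k$, where $k\ge2$.
2. For each $i$, the distribution $P_i$ of sentences produced by a speaker of grammar $i$.
3. A possibly randomized algorithm that chooses a grammar after $N\ge2$ sentences.

Write $A(j\mid i_1,\dots,i_N)$ for the probability that the learner chooses $j$ when its sentences are drawn independently from $P_{i_1},\dots,P_{i_N}$. We call the system *faithful* if $A(i\mid i,\dots,i)=1$ for every $i$.

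*Remark.* Every stochastic array $A$ arises from a system. Give each grammar a single sentence of its own, so that the learner can read off $i_1,\dots,i_N$. Our constructions use these languages.

### 2.2 The Dynamical System

**State space.** A state is a point $x$ of the simplex $\Delta$ of probability vectors in $\mathbb R^k$.

**Update rule.** Each example comes from an independently chosen adult, so the next generation has composition

$$F_j(x)=\sum_{i_1,\dots,i_N}A(j\mid i_1,\dots,i_N)\,x_{i_1}\cdots x_{i_N}.\tag{1}$$

**Entropy.** Let $\nu(T,\delta)$ be the largest number of orbits of length $T$ such that any two are at distance at least $\delta$ in some generation. The topological entropy is

$$h(F)=\lim_{\delta\to0}\limsup_{T\to\infty}T^{-1}\log\nu(T,\delta).$$

Let $H(k,N)$ be the supremum of $h(F)$ over all systems, and $H^*(k,N)$ the supremum over faithful systems. Both are nondecreasing in $N$, since a learner can ignore examples. Both are nondecreasing in $k$, since a smaller system can be placed on an invariant face of a larger one.

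Logarithms are natural. Throughout, we write

$$L=\log(1+k),\qquad s=s(k,N)=\frac{L}{\log(1+k/N)}.$$

**Theorem 1** *There are absolute constants $c,C,C_0>0$ such that, for all $k,N\ge2$ with $k+N\ge C_0$,*

$$c\,k\log s\;\le\;H^*(k,N)\;\le\;H(k,N)\;\le\;C\,k\log s.$$

*The upper bound holds for all $k,N\ge2$.*

**Theorem 2** *For all $N\ge k\ge2$,*

$$(k-1)\log\Big(\tfrac1{32}\sqrt{N/k}\Big)\le H^*(k,N)\le H(k,N)\le(k-1)\log\Big(13L\sqrt{N/k}\Big).$$

*Remark 1.* For large $k$, Theorem 1 gives the following orders.

| Maturation time | Maximum entropy |
|---|---|
| $N=2$ | $k/\log k$ |
| $2\le N\le\sqrt k$ | $k\log N/\log k$ |
| $N=k$ | $k\log\log k$ |
| $N\ge k^2$ | $k\log N$ |

As $k\to\infty$, the maximum entropy per grammar tends to zero exactly when $\log N=o(\log k)$.

*Remark 2.* Some restriction on $k+N$ is needed, because $H(2,2)=0$. This is classical (see Lyubich, 1992). If $F(p)=b_0(1-p)^2+2b_1p(1-p)+b_2p^2$, then $F(p)-p$ has discriminant $(1-2b_1)^2+4b_0(1-b_2)\le5$. Thus $F$ is affine, or affinely conjugate to a logistic map with parameter in $[1,1+\sqrt5]$, which is below the second period doubling.

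## 3 Upper Bounds for Arbitrary Learners

A grammar acquired with probability $y$ can reveal only about $\log(1/y)$ units of information about the child's sample. We use this to bound the derivative of $F$, and from that the entropy.

### 3.1 Linearizing the Update Rule

Fix a state $x$. Let $X_i$ count the examples that come from speakers of $i$, and let $J$ be the learner's choice. When $F_j(x)>0$, set

$$Z_{ji}=\mathbb E[X_i\mid J=j]-Nx_i,$$

and set $Z_{ji}=0$ otherwise. Every row of $Z$ sums to zero, so $Z$ has rank at most $k-1$. Put $\psi(\theta)=e^\theta-1-\theta$.

**Lemma 1** *If $F_j(x)>0$, then for every $\theta\in\mathbb R^k$,*

$$\sum_i\theta_iZ_{ji}\le\log\frac1{F_j(x)}+N\sum_ix_i\psi(\theta_i).$$

*Proof.* By Jensen's inequality,

$$e^{\mathbb E[\theta\cdot X\mid J=j]}\le\mathbb E[e^{\theta\cdot X}\mid J=j]\le\frac{\big(\sum_ix_ie^{\theta_i}\big)^N}{F_j(x)}.$$

Take logarithms and use $\log y\le y-1$. ∎

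This is a standard exponential moment argument. Barnes, Han and Özgür (2020) use bounds of this type for the Fisher information of quantized samples.

For a matrix $M$ with singular values $\sigma_i$, define its *expansion* by

$$\operatorname{Ex}(M)=\prod_i\max(1,\sigma_i).$$

It is the largest norm of an exterior power of $M$, so it is submultiplicative.

A *weight* is a function $\omega:(0,1]\to(0,\infty)$ that is bounded above and away from zero on every interval $[\epsilon,1]$. Given a weight, define the $k\times k$ matrix

$$M(x)_{ji}=Z_{ji}\,\frac{\omega(x_i)}{\omega(F_j(x))},$$

with entry zero if $x_i=0$ or $F_j(x)=0$. It also has rank at most $k-1$.

**Lemma 2** *Suppose that, for some weight and some constants $K$ and $\kappa\ge0$,*

$$\operatorname{Ex}\big(M(F^{T-1}x)\cdots M(x)\big)\le Ke^{\kappa T}\quad\text{for all }x\in\Delta,\ T\ge1.$$

*Then $h(F)\le\kappa$.*

We use two published results. The variational principle says that the entropy of a continuous self-map $G$ of a compact metric space is the supremum of the entropies $h_\mu(G)$ of its ergodic invariant measures (Walters, 1982). Ruelle's (1978) inequality says that, for a $C^1$ self-map $G$ of a compact manifold and ergodic $\mu$, the entropy $h_\mu(G)$ is at most the sum of the positive Lyapunov exponents. For $\mu$-almost every $x$, that sum equals $\lim_T T^{-1}\log\operatorname{Ex}(DG^T(x))$.

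*Proof.* By (1), the support of $F(x)$ is a function $\tau$ of the support of $x$. Since $\tau$ acts on a finite set, there is $p\ge1$ with $\tau^{2p}=\tau^p$. Put $G=F^p$, so that $h(G)=p\,h(F)$.

An ergodic measure $\mu$ of $G$ is carried by $G(\Delta)$, where $G$ preserves supports. Hence $\mu$ is carried by the relative interior of a single $G$-invariant face. The polynomial map $G$ preserves the affine hull of that face. By modifying $G$ away from the face, we can extend it to a smooth self-map of a sphere of the same dimension. Thus Ruelle's inequality applies with $DG$ restricted to vectors tangent to the face.

Now let $v$ be supported in the support of a state $x$, with $\sum_iv_i=0$. Then $DF(x)v$ is supported in the support of $F(x)$ and has sum zero. For $F_j(x)>0$, differentiating (1) gives $x_i\partial_iF_j=F_j\,\mathbb E[X_i\mid J=j]$, so

$$\frac{(DF(x)v)_j}{F_j(x)}=\sum_{i:\,x_i>0}Z_{ji}\frac{v_i}{x_i}.$$

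In the coordinates $u_i=v_i/(x_i\omega(x_i))$, the derivative is therefore a restriction of $M(x)$.

By Poincaré recurrence, $\mu$-almost every $G$-orbit returns infinitely often to some compact subset of the open face. On that subset the coordinate change and its inverse are bounded. Evaluating the limit in Ruelle's inequality along these return times gives $h_\mu(G)\le p\kappa$. The variational principle finishes the proof. ∎

### 3.2 Short Maturation Times

To obtain a bound of order $k/\log k$, we cannot afford to lose a constant factor in every direction at every step. We therefore follow an ellipsoid along the orbit, controlling its coordinate widths and its longest axis together. For $R>0$, let

$$U_R=\{u\in\mathbb R^k:\ \|u\|_\infty^2+\|u\|_2^2/R\le1\}.$$

**Lemma 3** *Let $M_1,\dots,M_T$ be $k\times k$ matrices. Suppose that $|(M_tu)_j|\le b_{tj}$ for all $u\in U_R$, where $b_{tj}\ge1$. Then*

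$$\operatorname{Ex}(M_T\cdots M_1)\le K\prod_{t=1}^T\Big(e^{k/(2R)}\prod_jb_{tj}\Big),$$

*where $K$ depends only on $k$ and $R$.*

*Proof.* Call a matrix *admissible* if it maps the Euclidean unit ball into $U_R$. Such a matrix has norm at most $\sqrt R$. The matrix $B_1=(1+1/R)^{-1/2}I$ is admissible.

Suppose that $B_t$ is admissible. Then row $j$ of $M_tB_t$ has Euclidean length at most $b_{tj}$. Process the rows in turn. If the current row has length $b>1$, multiply on the right by the symmetric matrix that shrinks its direction by $1/b$ and fixes the orthogonal complement. No row gets longer, and the inverse of this matrix has expansion $b$. We obtain a factorization

$$M_tB_t=VD_t,\qquad\operatorname{Ex}(D_t)\le\prod_jb_{tj},$$

in which every row of $V$ has length at most 1.

Set $Q_t=(I+V^{\mathsf T}V/R)^{1/2}$ and $B_{t+1}=VQ_t^{-1}$. For every $y$,

$$\|Vy\|_\infty^2+\|Vy\|_2^2/R\le\|y\|_2^2+\|Vy\|_2^2/R=\|Q_ty\|_2^2,$$

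so $B_{t+1}$ is admissible. Also

$$\operatorname{Ex}(Q_t)=\det Q_t\le\exp\big(\operatorname{tr}(V^{\mathsf T}V)/(2R)\big)\le e^{k/(2R)}.$$

Since $M_tB_t=B_{t+1}Q_tD_t$, we have

$$M_T\cdots M_1=B_{T+1}(Q_TD_T)\cdots(Q_1D_1)B_1^{-1}.$$

Submultiplicativity gives the claim. ∎

*Remark.* The passage from $V$ to $B_{t+1}$ is the covariance update of a Kalman (1960) filter that observes each coordinate with noise variance $R$. Bounding entropy through singular values in an adapted metric is an established method; see Kawan, Matveev and Pogromsky (2021).

**Theorem 3** *If $2\le N\le k^{1/4}$, then*

$$H(k,N)\le\frac{k\,(4\log N+125)}{\log k}+3\sqrt k\log k.$$

*Proof.* Note that $k\ge16$. Put $R=\log k$. Call a positive frequency $y$ *rare* if $y\le k^{-1/2}$, and *common* otherwise. Use the weight

$$\omega(y)=\begin{cases}\log\dfrac1{Ny}&\text{if $y$ is rare},\\[2mm]1/k&\text{if $y$ is common}.\end{cases}$$

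Rare frequencies have $\omega(y)\ge R/4$.

We first check that

$$e^{-w}\psi(w\xi)\le5\xi^2e^{-w(1-|\xi|)/2}\qquad(w\ge0,\ |\xi|\le1).\tag{2}$$

For $|\xi|\ge1/2$, use $\psi(w\xi)\le e^{w|\xi|}\le4\xi^2e^{w|\xi|}$. For $|\xi|\le1/2$, use $\psi(w\xi)\le\frac12w^2\xi^2e^{w|\xi|}$ together with $\frac12w^2e^{-w/4}\le32/e^2<5$.

Take $u\in U_R$ and put $a=\|u\|_\infty$. Then $\|u\|_2^2\le R(1-a^2)\le2R(1-a)$. Set $\theta_i=\omega(x_i)u_i$ on the support of $x$, and $\theta_i=0$ elsewhere. For rare $x_i$ we have $Nx_i=e^{-\omega(x_i)}$, so (2) gives

$$\sum_{x_i\text{ rare}}Nx_i\psi(\theta_i)\le10R(1-a)\,e^{-R(1-a)/8}\le80/e<30.$$

The common frequencies contribute at most $N/k^2\le1$, since $\psi(\theta)\le\theta^2$ for $|\theta|\le1$. Applying Lemma 1 to $\pm\theta$ yields

$$|(M(x)u)_j|\le\frac{\log(1/F_j(x))+31}{\omega(F_j(x))}$$

whenever $F_j(x)>0$. The other rows vanish.

If $F_j(x)$ is rare, this bound is at most $1+4(\log N+31)/R$. At most $\sqrt k$ of the $F_j(x)$ are common, and for them it is at most $k(31+R/2)\le k^3$. Lemmas 2 and 3 now give

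$$h(F)\le\frac k{2R}+\frac{4k(\log N+31)}R+3\sqrt k\log k.\qquad∎$$

### 3.3 Arbitrary Maturation Times

For larger $N$ we can afford a constant factor in each direction, and a simpler estimate suffices.

**Theorem 4** *For all $k,N\ge2$,*

$$H(k,N)\le(k-1)\log\frac{9L}{\log(1+\sqrt{k/N})}.$$

*Proof.* Put $z=\sqrt{k/N}$ and $S=L/\log(1+z)$. Since $z\le k$ and $L\ge1$, we have $S\ge\max(1,1/z)$. Use the weight

$$\omega(y)=\log\big(1+(Ny)^{-1/2}\big).$$

The inequality $t-\log(1+t)\le t^2/2$ gives $Ny\,\psi(\omega(y))\le1/2$. The power series of $\psi$ gives $\psi(w\xi)\le\xi^2\psi(w)$ for $w\ge0$ and $|\xi|\le1$.

Apply Lemma 1 with $\theta_i=\omega(x_i)u_i$, where $u$ is a Euclidean unit vector. With $y=F_j(x)>0$, it shows that row $j$ of $M(x)$ has length at most

$$g(y)=\frac{1/2+\log(1/y)}{\log(1+z/\sqrt{ky})}.$$

If $ky\ge1$, the numerator is at most $3L/2$. By concavity the denominator is at least $\log(1+z)/\sqrt{ky}$. Hence $g(y)\le\frac32S\sqrt{ky}$.

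If $ky<1$, put $v=(ky)^{-1/2}>1$. The numerator is at most $3L/2+2\log v$. The denominator is at least $\log(1+z)$, and also at least $\min(1,z)\log v$. Hence $g(y)\le\frac32S+2S$.

In both cases $g(y)^2\le16S^2(1+ky)$. The squared singular values of $M(x)$ therefore sum to at most $32kS^2$. At most $k-1$ of them are nonzero, so the inequality of arithmetic and geometric means gives

$$\operatorname{Ex}(M(x))\le\Big(1+\frac{32kS^2}{k-1}\Big)^{(k-1)/2}\le(9S)^{k-1}.$$

Apply Lemma 2. ∎

## 4 Faithful Learners That Reach the Bounds

### 4.1 Two Tools

The first tool is a standard covering argument (compare Zgliczyński and Gidea, 2004). It rests on the Poincaré–Miranda theorem (Miranda, 1940). That theorem says that a continuous map from a box in $\mathbb R^m$ to $\mathbb R^m$ has a zero if, for each $i$, its $i$th component has opposite signs on the two $i$th faces.

**Lemma 4** *Let $Q=I_1\times\dots\times I_m$ be a compact box, let $G:Q\to\mathbb R^m$ be continuous, and let $\pi$ be a permutation of the coordinates. Suppose that for each $i$ there are points $t_{i,0}<\dots<t_{i,q_i}$ in $I_{\pi(i)}$, with $q_i\ge1$, having the following property. On the successive slices $\{z\in Q:z_{\pi(i)}=t_{i,l}\}$, the function $G_i$ lies alternately strictly below and strictly above $I_i$. Then $G$ has a compact invariant set with entropy at least $\sum_i\log q_i$.*

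*Proof.* Let $K$ be the compact set of points whose forward orbits stay in $Q$. Form a *cell* by choosing, for each $i$, an interval $[t_{i,l-1},t_{i,l}]$ for coordinate $\pi(i)$. The set $K$ misses every slice, so its intersections with the $\prod_iq_i$ cells are disjoint compact sets. Their mutual distances are at least some $\delta>0$.

Given any sequence of $T$ cells, consider on their product the map

$$(z^0,\dots,z^{T-1})\mapsto\big(G(z^t)-z^{t+1\bmod T}\big)_{0\le t<T}.$$

Component $(t,i)$ has opposite signs on the two faces where $z^t_{\pi(i)}$ is extreme. Hence the map has a zero, which is a periodic orbit in $K$ visiting the given cells in order. This produces $(\prod_iq_i)^T$ orbits of length $T$ that are $\delta$-separated. ∎

The second tool is a rule whose response oscillates on the scale of the sampling noise. For $\lambda\ge256$, put

$$q=\lfloor\sqrt\lambda/16\rfloor,\qquad t_l=\frac14+\frac l{2q}\quad(0\le l\le q).$$

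Let $\zeta_\lambda(y)\in\{0,1\}$ be the parity of the index $l$ for which $t_l$ is nearest to $y$, with ties broken arbitrarily.

**Lemma 5** *If $Y$ has mean $t_l$ and variance at most $1/\lambda$, then with probability at least $15/16$ we have both $\zeta_\lambda(Y)=l\bmod2$ and $0<Y<1$.*

*Proof.* Both hold when $|Y-t_l|<1/(4q)$. By Chebyshev's inequality, this fails with probability at most $16q^2/\lambda\le1/16$. ∎

### 4.2 Example 1: Long Maturation

**Theorem 5** *If $N\ge256k$, then $H^*(k,N)\ge(k-1)\log\lfloor\sqrt{N/k}/16\rfloor$.*

*Proof.* Put $\lambda=N/k$. If all examples come from one grammar, the learner adopts it. Otherwise it draws $i$ uniformly from $\{1,\dots,k\}$. It adopts $i$ if $i<k$ and $\zeta_\lambda(kX_i/N)=1$, and adopts $k$ in every other case. This learner is faithful.

Use the coordinates $z_i=kx_i$ for $i<k$, on the box $[1/4,3/4]^{k-1}$. The variable $Y_i=kX_i/N$ has mean $z_i$ and variance at most $1/\lambda$. In the next generation,

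$$z_i'=\Pr[\zeta_\lambda(Y_i)=1\text{ and the sample is not unanimous}]+kx_i^N.$$

Suppose that $z_i=t_l$. The event $0<Y_i<1$ excludes unanimity, so Lemma 5 gives $z_i'\ge15/16$ for odd $l$. For even $l$ it gives $z_i'\le1/16+k(3/(4k))^N<1/4$. Apply Lemma 4 with $\pi$ the identity. ∎

### 4.3 Families of Grammars

When $N$ is smaller than $k$, a child hears nothing at all from many of the grammars. We let the sample decide which part of the system the child will update.

Take a background grammar $0$ and $4m$ further grammars $(f,v,a)$. Here $f\in\{1,\dots,m\}$ is a *family*, $v\in\{0,1\}$ is a *bit*, and $a\in\{0,1\}$ is an *accent*. The accent allows a faithful learner to act freely on two examples with the same family and bit.

Fix masses $r_f>0$ with $\sum_fr_f\le1/20$. For $p\in[0,1]^m$, define the state $x(p)$ by

$$x_{(f,1,a)}=\tfrac12r_fp_f,\qquad x_{(f,0,a)}=\tfrac12r_f(1-p_f),\qquad x_0=1-\sum_fr_f.$$

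The *label* of an example is $(f,a)$, or $0$ for the background. Under $x(p)$, the distribution of the labels does not depend on $p$. Given the labels, the bits are independent, and those from family $f$ have mean $p_f$. Call a sample *plain* if all its labels agree.

Fix a permutation $\pi$ of the families. For each $f$, fix a Boolean function $\varphi_f$ of $d_f$ bits, where $1\le d_f\le N$. Let $\Phi_f(t)$ be its mean on independent bits of mean $t$. Let $W_f$ be the event that the sample is not plain and contains at least $d_f$ examples from family $\pi(f)$.

**Lemma 6** *Suppose that $\Pr(W_f)\ge\frac32r_f$ for every $f$. Then there is a faithful system on these $4m+1$ grammars with $F(x(p))=x(p')$ for all $p$, where*

$$p'_f=(1-\eta_f)\,\Phi_f(p_{\pi(f)})+\eta_fp_f,\qquad\eta_f=(r_f/2)^{N-1}<r_f.\tag{3}$$

*Proof.* On a plain sample, the learner copies the grammar of the first example. This makes it faithful. It also supplies family $f$ with mass $2(r_f/2)^N=\eta_fr_f$, with a bit of mean $p_f$ and an independent fair accent.

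On other samples, the learner *marks* each $f$ for which $W_f$ occurs and an independent coin shows heads. Choose the bias of the coin so that $f$ is marked with probability exactly $\frac32r_f$.

We bound the probability of two marks. Let $\widetilde W_f$ be the event that there are at least $d_f$ examples from $\pi(f)$. Given any sequence of families for which it holds, the sample is plain with probability at most $1/2$. Thus $\Pr(\widetilde W_f)\le2\Pr(W_f)$.

For $f\ne g$, the events $\widetilde W_f$ and $\widetilde W_g$ are negatively correlated. Indeed, given exactly $j$ examples from $\pi(f)$, the number from $\pi(g)$ is binomial with $N-j$ trials and a fixed success probability, and this decreases stochastically in $j$. Hence

$$\Pr(W_f\cap W_g)\le4\Pr(W_f)\Pr(W_g),$$

and $f$ and $g$ are both marked with probability at most $9r_fr_g$. It follows that $f$ is the only marked family with probability at least $r_f(\frac32-\frac9{20})>r_f$.

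When $f$ is the only marked family, the learner uses a second coin to *select* it. Choose the bias so that the overall probability of selecting $f$ is exactly $(1-\eta_f)r_f$. None of the biases depends on $p$, so they define a single learning algorithm.

Having selected $f$, the learner adopts that family with a fair accent. Its bit is $\varphi_f$ applied to the bits of the first $d_f$ examples from $\pi(f)$. If the sample is not plain and no family is selected, it adopts grammar $0$. Selection depends only on labels and coins, so the new bit has conditional mean $\Phi_f(p_{\pi(f)})$. This proves (3). ∎

The map $p\mapsto x(p)$ is an embedding, so $h(F)$ is at least the entropy of (3).

### 4.4 Example 2: Short Maturation

Two examples from a family of mass $r$ occur together with probability of order $r^2$ when $N$ is fixed. The result of combining them can then be copied into successively larger families, and a chain of logarithmic length restores the mass $r$. This is the source of the factor $1/\log k$ in the construction.

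**Theorem 6** *There are absolute constants $c_1>0$ and $k_0$ such that, for $k\ge k_0$ and $2\le N\le k/2$,*

$$H^*(k,N)\ge c_1\frac{k\log N}{\log k}.$$

*Proof.* Put

$$r=\frac1{5k},\qquad\ell=1+\Big\lceil\frac{4\log(15k)}{\log N}\Big\rceil,\qquad\rho_i=rN^{(i-\ell)/4}\quad(1\le i\le\ell).$$

Then $\rho_\ell=r$ and $\rho_1\le r^2/3$.

*The rings.* A *ring* consists of families $1,\dots,6\ell$, with $\pi(f)=f-1$ cyclically. It is divided into six consecutive blocks, each with masses $\rho_1,\dots,\rho_\ell$. The first families of the six blocks use the two-bit functions

$$\text{XOR},\ \text{OR},\ \text{OR},\ \text{OR},\ \text{AND},\ \text{AND},$$

in that order. Every other family copies one bit. (Sharpening a probability by repeated OR and AND is the amplification idea used by Valiant, 1984.)

Take $\lfloor(k-1)/(24\ell)\rfloor$ disjoint rings. They use at most $k$ grammars, including the background, and their total mass is at most $1/20$.

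*The hypothesis of Lemma 6.* The first family of a block reads from a family of mass $r$. The first two examples come from that family, with different accents, with probability $r^2/2\ge\frac32\rho_1$.

Any other family has some mass $\rho_{i+1}$ and reads from a family of mass $\rho_i$. Exactly one example comes from the latter with probability

$$N\rho_i(1-\rho_i)^{N-1}\ge0.9N\rho_i\ge\tfrac32N^{1/4}\rho_i=\tfrac32\rho_{i+1}.$$

Here we used $Nr\le0.1$ and $2^{3/4}>5/3$. Such a sample is not plain. Thus Lemma 6 applies, and

$$|p'_f-\Phi_f(p_{\pi(f)})|<r\quad\text{for every }f.\tag{4}$$

*The horseshoe.* The composition of the maps $\Phi_f$ around a ring is

$$b(t)=\Big(1-\big(1-2t(1-t)\big)^8\Big)^4.$$

It satisfies

$$b(0.02)=b(0.98)\le0.32^4<0.02,\qquad b(0.5)=(1-2^{-8})^4>0.98.$$

Starting from $\alpha_0=0.02$ and $\beta_0=0.5$, define

$$\alpha_f=\Phi_f(\alpha_{f-1})+r,\qquad\beta_f=\Phi_f(\beta_{f-1})-r\qquad(1\le f\le6\ell).$$

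Without the terms $\pm r$, these recursions would run through finitely many fixed pairs with $0<\alpha_f<\beta_f<1$, ending at $(b(0.02),b(0.5))$. Only six of the maps differ from the identity, and each is 2-Lipschitz on $[0,1]$. The terms $\pm r$ therefore move each value by at most $2^6\cdot6\ell r=O(\log k/k)$. For $k\ge k_0$ we consequently have

$$0<\alpha_f<\beta_f<1,\qquad\alpha_{6\ell}<0.02,\qquad\beta_{6\ell}>0.98.$$

Set $I_f=[\alpha_f,\beta_f]$ for $1\le f<6\ell$, and $I_{6\ell}=[0.02,0.98]$. By (4), the values $p_{6\ell}=0.02,\ 0.5,\ 0.98$ put $p'_1$ below, above and below $I_1$, respectively. For $f\ge2$, the two endpoints of $I_{f-1}$ put $p'_f$ below and above $I_f$.

Lemma 4 applies to all the rings together, with $q_1=2$ and all other $q_f=1$ in each ring. Hence

$$H^*(k,N)\ge\Big\lfloor\frac{k-1}{24\ell}\Big\rfloor\log2.$$

Finally, $\ell=O(\log k/\log N)$. ∎

*Remark.* For $N=2$, one extra grammar makes this learner memoryless and error-driven. Let it start at a new grammar, from which it moves to the grammar of the first sentence heard. From an old grammar $i$, on hearing the sentence of an old grammar $j$, it moves according to $A(\cdot\mid i,j)$. On hearing the new grammar's sentence it stays where it is. By faithfulness it never abandons a grammar that parses the current sentence. The original dynamics occur on the invariant face where nobody speaks the new grammar.

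### 4.5 Example 3: Intermediate Maturation

When $s$ is large, a family occurs many times in a sample often enough to sustain its own mass. The chains are then unnecessary.

**Theorem 7** *There are absolute constants $c_2>0$ and $s_0$ such that $H^*(k,N)\ge c_2k\log s$ whenever $N\le k$ and $s\ge s_0$.*

*Proof.* Since $N\le k$, we have $L\ge s\log2$, so $k$ is large when $s_0$ is large. Take $m=\lfloor(k-1)/4\rfloor$ families, each of mass $r=1/(5k)$, and let $\pi$ be the identity. Put $d=\lfloor\sqrt s\rfloor$, which is at least 256 for large $s_0$. Each $\varphi_f$ applies $\zeta_d$ to the average of $d$ bits.

Concavity of the logarithm gives $s\le N$, so $d<N$. A sample with exactly $d$ examples from $f$ is therefore not plain, and

$$\Pr(W_f)\ge\binom Ndr^d(1-r)^{N-d}\ge\frac45\Big(\frac N{5kd}\Big)^d.$$

Using $L\ge s\log2$ again, we find for large $s_0$ that

$$d\log\frac{5kd}N\le\frac L{\sqrt s}+\sqrt s\log(5\sqrt s)\le\frac L2.$$

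Thus $\Pr(W_f)\ge\frac45(1+k)^{-1/2}\ge\frac32r$, and Lemma 6 applies.

By Lemma 5 with $\lambda=d$, the value $p_f=t_l$ puts $p'_f$ within $1/16+r<1/4$ of $l\bmod2$. Lemma 4, on the box $[1/4,3/4]^m$, gives entropy at least $m\log\lfloor\sqrt d/16\rfloor$. This is at least $c_2k\log s$ for large $s_0$. ∎

## 5 Combining the Cases

*Proof of Theorem 2.* For $N\ge k$, concavity gives $\log(1+\sqrt{k/N})\ge\sqrt{k/N}\,\log2$. The upper bound follows from Theorem 4, since $9/\log2<13$. The lower bound is negative when $N<256k$. Otherwise it follows from Theorem 5 and the inequality $\lfloor y\rfloor\ge y/2$ for $y\ge1$. ∎

*Proof of Theorem 1.* The function $s(k,N)$ increases with $N$. For real $N$ with $1\le N\le k$, the ratio $(1+k)/(1+k/N)$ lies between $\sqrt N$ and $N$. Hence

$$\frac{\log N}{2L}\le1-\frac1s\le\frac{\log N}L\qquad(1\le N\le k).\tag{5}$$

We also use $1-1/s\le\log s\le s-1$ and $\log k\le L\le2\log k$.

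*Upper bound.* If $N\le k^{1/4}$, Theorem 3 gives $H=O(k\log N/\log k)$, which is $O(k\log s)$ by (5).

If $N>k^{1/4}$, then monotonicity and (5), applied at $k^{1/4}$, give $\log s\ge1/16$. Since $\log(1+\sqrt t)\ge\frac12\log(1+t)$, Theorem 4 gives $H\le k\log(18s)=O(k\log s)$.

*Lower bound.* Choose an absolute constant $k_1\ge k_0$ with $\log(1+k_1)\ge s_0\log3$. There are four cases.

1. Let $k\ge k_1$, $N\le k$ and $s\ge s_0$. Theorem 7 gives the bound.

2. Let $k\ge k_1$, $N\le k$ and $s<s_0$. Then $N\le k/2$, since otherwise $s>L/\log3\ge s_0$. By (5),
$$\log s\le s(1-1/s)\le s_0\frac{\log N}{L}.$$
Theorem 6 gives the bound.

3. Let $k\ge k_1$ and $N>k$. Concavity gives
$$\log s\le\log(N/k)+\log(L/\log2).\tag{6}$$
By monotonicity and Theorem 7, $H^*(k,N)\ge H^*(k,k)\ge c_2k\log(L/\log2)$. This suffices when $N/k<2^{12}$. When $N/k\ge2^{12}$, Theorem 2 also gives
$$H^*(k,N)\ge\frac{k-1}{12}\log(N/k),\tag{7}$$
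and the two bounds together control both terms of (6).

4. Let $k<k_1$. Taking $C_0=(2^{12}+1)k_1$ ensures that $N/k\ge2^{12}$. The second term of (6) is bounded, so (7) suffices. ∎

## 6 Conclusions

The constraint behind Niyogi and Berwick's no-chaos theorem has a definite strength in the general model. For a fixed number of examples and many grammars, it lowers the maximum entropy by a factor of order $\log k$ relative to the degree bound. For a fixed number of grammars and long maturation, it lowers the maximum by an asymptotic factor of two. Theorem 1 covers the range between these limits, and its upper bound cannot be improved by more than a constant factor outside finitely many pairs $(k,N)$.

The same estimates hold for faithful learners. A theory can therefore pass the learnability criterion perfectly and still permit, in mixed communities, the largest possible order of entropy. This supports treating the evolutionary criterion as a separate test of a theory.

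Several limitations remain. We assumed an infinite, well-mixed population, separate generations, and a finite maturation time. Topological entropy counts all histories, and we have not shown that our chaotic sets attract typical initial states. Our constants are not optimized, and we have not determined a leading constant for $N=2$. Finally, particular algorithms such as the triggering learner may obey much smaller bounds. Any such improvement must use more than the probabilistic form of the update rule and accuracy on homogeneous input.
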